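\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf Singularly Perturbed Averaging, One Period at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the singularly perturbed averaging theorem of Abdelgalil, Eldesoukey and Taha for high-frequency, high-amplitude periodic systems with a Hurwitz fast part. Under regularity assumptions that are uniform in time and frequency, the theorem says that a compact set which is globally uniformly asymptotically stable for the averaged system is singularly semi-globally practically uniformly asymptotically stable for the original one. We show that one period of the motion is an Euler step of the averaged system, up to a small error, and we sum the errors with an explicit Lyapunov function. No averaging, singular perturbation or converse Lyapunov theorem is invoked.
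\end{abstract}

\section{Introduction}
The method of averaging replaces a rapidly oscillating differential equation by an autonomous one whose stability is easier to decide \cite{svm}. In extremum seeking \cite{kw,dsej}, the oscillating dynamics are often coupled to a stable filter. If the filter is as fast as the dither, then scaling time and shifting the filter state lead to a system of the form:
\begin{equation}
\frac{dx}{d\tau}=\eps F(x,z,\tau,\eps),\quad \frac{dz}{d\tau}=Az+\eps G(x,z,\tau,\eps)
\end{equation}
where $A$ is Hurwitz, $\eps$ is small, and $x$ drifts on times of order $\eps^{-2}$. Removing the term $Az$ by variation of constants over such times introduces the growing factor $e^{-\tau A}$. Nor can $z$ be set to zero, as it can when the filter is much faster than the dither \cite{dkse}, because its $O(\eps)$ response contributes to the drift at leading order.

Abdelgalil, Eldesoukey and Taha \cite{aet} found the averaged system that accounts for this response, and stated the corresponding stability theorem. Their argument shifts the fast state by two periodic correctors and compares $x$ with an intermediate oscillatory system. The comparison involves an initial layer of logarithmic length, an integration by parts on each period, and a Gr\"onwall estimate. Averaging and stability results for the intermediate system are imported from \cite{at,dsej}, and the passage from finite-time approximation to stability, in the manner of \cite{ma,dkse}, is deferred to an extended version. We know of no other proof. The later second order averaging theorems in \cite{ap1,ap2} rest on changes of variables and have no singularly perturbed part.

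In this manuscript, we prove the whole theorem from two short lemmas. The first constructs a Lipschitz Lyapunov function for the averaged system. The second expands the solution over a single period, where variation of constants causes no difficulty. Geometric series then give bounds valid for all time, and the stability properties are read off from these bounds. The second corrector, the intermediate system, the separate treatment of the initial layer and the finite-time approximation step are not needed, and the slow state is never transformed.

The ingredients have precedents. The corrector $\varphi_1$ and the averaged vector field below are those of \cite{aet}. Sampling once per period is the classical stroboscopic method. It is combined with Lyapunov estimates for extremum seeking in \cite{gze}; see also \cite{ge} for dynamic plants. Our Lyapunov function is a single term of Yoshizawa's converse construction \cite{yos}, and we use it as Kloeden and Lorenz \cite{kl} use that construction for one-step numerical schemes. Our contribution is to reduce the singularly perturbed problem to such a scheme.

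\section{Second Order Averaging with a Stable Fast Part}
This section recalls the setting and the theorem of \cite{aet}. For $x\in\R^n$, $y\in\R^m$ and $\omega>0$, consider:
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x={}&\sqrt\omega\,f_1(x,y,\omega t)+f_2(x,y,\omega t)\\
&+\omega^{-1/2}f_3(x,y,t,\omega)\\
\dot y={}&\omega A(y-\varphi_0(x))+\sqrt\omega\,g_1(x,y,\omega t)\\
&+g_2(x,y,\omega t)+\omega^{-1/2}g_3(x,y,t,\omega)
\end{aligned}
\end{equation}
with $x(t_0)=x_0$ and $y(t_0)=y_0$.

\begin{asmp}\label{as:main}
The data of (\ref{eq:sys}) satisfy:
\begin{enumerate}
\item for $i\in\{1,2\}$, the maps $f_i(x,y,\tau)$ and $g_i(x,y,\tau)$ are continuous, $T$-periodic in $\tau$, and $\mathcal C^{3-i}$ in $(x,y)$;
\item $f_3$ and $g_3$ are continuous, and locally Lipschitz in $(x,y)$;
\item $f_1$ has zero mean in $\tau$, $\varphi_0$ is $\mathcal C^3$, and $A$ is Hurwitz;
\item for $(x,y)$ in any compact set, the derivatives in 1) are bounded uniformly in $\tau$, and $f_3,g_3$ are bounded uniformly in $t$ and in all large $\omega$.
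\end{enumerate}
\end{asmp}

\begin{rem}
Items 1)--3) are Assumption 2.1 of \cite{aet}. Item 4) is not listed there. It spells out the uniformity that the proof in \cite[Appendix B]{aet} takes for granted in its Lipschitz constants and remainder bounds. Section \ref{sec:ex} shows that the theorem is false if either half of item 4) is dropped.
\end{rem}

Define the $T$-periodic maps:
\begin{align*}
\tilde f_1(x,\tau)&=f_1(x,\varphi_0(x),\tau)\\
U(x,\tau)&=\textstyle\int_0^\tau\tilde f_1(x,s)\,ds\\
b_1(x,\tau)&=g_1(x,\varphi_0(x),\tau)-\partial_x\varphi_0(x)\tilde f_1(x,\tau)\\
\varphi_1(x,\tau)&=(I-e^{TA})^{-1}\textstyle\int_0^Te^{(T-s)A}b_1(x,s+\tau)\,ds\\
\tilde f_2(x,\tau)&=f_2(x,\varphi_0(x),\tau)+\partial_yf_1(x,\varphi_0(x),\tau)\varphi_1(x,\tau)
\end{align*}
With the Lie bracket $[p,q]=(\partial_xq)p-(\partial_xp)q$, the reduced order averaged system is $\dot{\bar x}=\bar f(\bar x)$, where:
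\begin{equation}\label{eq:avg}
\bar f(x)=\frac1T\int_0^T\Big(\tilde f_2+\frac12[U,\tilde f_1]\Big)(x,\tau)\,d\tau
\end{equation}
The following is \cite[Theorem 2.1]{aet}.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:main}, every compact set $\cS\subset\R^n$ that is globally uniformly asymptotically stable for $\dot{\bar x}=\bar f(\bar x)$ is singularly semi-globally practically uniformly asymptotically stable for (\ref{eq:sys}).
\end{thm}

\begin{rem}
The stability notions are recalled in Appendix A, and the complete proof is in Appendix B. The finite-time approximation result of \cite{aet} follows as a by-product (Corollary \ref{cor:approx}). Its error is $O(\omega^{-1/2})$, where the estimates in \cite{aet} contain a term of order $\omega^{-1/4}$.
\end{rem}

\section{Two Examples on Uniformity}\label{sec:ex}
These examples explain item 4) and are not used in the proof. In both, $n=m=1$, $A=-1$, $\varphi_0=0$, $f_2=-x$ and $g_2=g_3=0$. Items 1)--3) hold and $\bar f(x)=-x$, yet the conclusion of Theorem \ref{thm:main} fails for $\cS=\{0\}$.

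First, take $f_1=g_1=0$ and $f_3=2\sqrt\omega\,x$. Then $\dot x=x$ for every $\omega$.

Second, take $f_3=0$, $g_1=\sin\tau+\cos\tau$, and:
\begin{equation*}
f_1=\chi\Big(\frac{y}{\sin^4\tau}\Big)\sin\tau,\qquad \chi(s)=\frac{s^3}{1+s^4}
\end{equation*}
with $f_1=0$ when $\sin\tau=0$. This map is continuous, smooth in $y$ and odd in $\tau$, and $f_1=\partial_yf_1=0$ at $y=0$. Put $\eps=\omega^{-1/2}<1/8$ and $\tau=\omega t$. The solution starting from the origin at $t_0=0$ satisfies $y=\eps\sin\tau$ and:
\begin{equation*}
\frac{dx}{d\tau}=-\eps^2x+\eps p(\tau),\qquad p(\tau)=\chi\Big(\frac{\eps}{\sin^3\tau}\Big)\sin\tau\ge0
\end{equation*}
Each period contains an interval of length $\eps^{1/3}$ on which $\eps^{1/3}\le\sin\tau\le2\eps^{1/3}$, and there $p\ge\chi(1/8)\eps^{1/3}$. Hence $x$ converges to a periodic function whose mean is at least $\chi(1/8)\eps^{-1/3}/(2\pi)$. This is unbounded as $\omega\to\infty$.

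\section{Conclusion}
Under Assumption \ref{as:main}, the slow state of (\ref{eq:sys}), sampled once per period in a compact set, follows a perturbed Euler scheme for the averaged system. The local error has a part that decays geometrically and a part of higher order than the step. A Lipschitz Lyapunov function absorbs both, and this proves the stability theorem of \cite{aet}.

\appendices
\section{Definitions}
Let $|x|_\cS$ be the distance from $x$ to $\cS$, and let $\Phi_t$ be the flow of $\bar f$. Global uniform asymptotic stability of $\cS$ is used only through the following facts. The flow is defined for all $t\ge0$, and for every $\nu>0$:
\begin{itemize}
\item[(S)] there is $\delta>0$ such that $|\Phi_t(a)|_\cS\le\nu$ whenever $|a|_\cS<\delta$ and $t\ge0$;
\item[(A)] for each bounded set $B$ there is $t_B$ such that $|\Phi_t(a)|_\cS\le\nu$ whenever $a\in B$ and $t\ge t_B$.
\end{itemize}

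Write $z=y-\varphi_0(x)$ and $z_0=z(t_0)$. The next definition is \cite[Definition A.1]{aet}, with times counted from $t_0$.

\begin{defn}\label{def:stab}
The set $\cS$ is \emph{singularly semi-globally practically uniformly asymptotically stable} for (\ref{eq:sys}) if the three properties below hold. All constants are positive, and each conclusion is required for all $\omega>\omega^*$, all $t_0\in\R$, and all solutions with $|x_0|_\cS<\delta_x$ and $|z_0|<\delta_z$.
\begin{enumerate}
\item For all $\epsilon_x,\epsilon_z$ there are $\delta_x,\delta_z,\omega^*$ such that $|x(t)|_\cS<\epsilon_x$ and $|z(t)|<\epsilon_z$ for $t\ge t_0$.
\item For all $\epsilon_x,\epsilon_z,\delta_x,\delta_z$ there are $T_f,\omega^*$ such that $|x(t)|_\cS<\epsilon_x$ for $t\ge t_0+T_f$, and $|z(t)|<\epsilon_z$ for $t\ge t_0+T_f/\omega$.
\item For all $\delta_x,\delta_z$ there are $\epsilon_x,\epsilon_z,\omega^*$ such that $|x(t)|_\cS<\epsilon_x$ and $|z(t)|<\epsilon_z$ for $t\ge t_0$.
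\end{enumerate}
\end{defn}

The definition does not depend on the norm on $\R^m$. We use $|z|=(z^\top Pz)^{1/2}$, where $A^\top P+PA=-I$. Then, for some $\lambda>0$, we have $|e^{sA}|\le e^{-\lambda s}$ for all $s\ge0$.

\section{Trajectory Estimates and Stability}
The hypotheses of Theorem \ref{thm:main} are in force throughout. We begin by rewriting $\varphi_1$ and $\bar f$. Expanding $(I-e^{TA})^{-1}$ in a geometric series gives $\varphi_1(x,\tau)=\int_{-\infty}^\tau e^{(\tau-s)A}b_1(x,s)\,ds$, so that:
\begin{equation}\label{eq:phi1}
\partial_\tau\varphi_1=A\varphi_1+b_1
\end{equation}
Since $U$ is periodic, both $\partial_x\tilde f_1=\partial_\tau\partial_xU$ and
\begin{equation*}
(\partial_x\tilde f_1)U-\tfrac12[U,\tilde f_1]=\tfrac12\partial_\tau\big((\partial_xU)U\big)
\end{equation*}
have zero mean in $\tau$. Hence, for any $a$ and $\sigma$, and with $u(\tau)=U(a,\tau)-U(a,\sigma)$, formula (\ref{eq:avg}) becomes:
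\begin{equation}\label{eq:fbar}
T\bar f(a)=\int_\sigma^{\sigma+T}\big(\tilde f_2(a,\tau)+\partial_x\tilde f_1(a,\tau)u(\tau)\big)\,d\tau
\end{equation}
Item 4) of Assumption \ref{as:main} justifies differentiating $U$ under the integral sign. It also makes $\varphi_1$ and $\bar f$ bounded and Lipschitz on bounded sets of $x$, uniformly in $\tau$.

For a tolerance $\nu>0$, define:
\begin{equation}\label{eq:V}
V(a)=\sup_{t\ge0}\ e^t\max\{|\Phi_t(a)|_\cS-\nu,\,0\}
\end{equation}

\begin{lem}\label{lem:V}
The function $V$ is finite, is Lipschitz on bounded sets, and vanishes on a neighborhood of $\cS$. For all $a\in\R^n$ and $h\ge0$:
\begin{equation*}
|a|_\cS\le\nu+V(a),\qquad V(\Phi_h(a))\le e^{-h}V(a)
\end{equation*}
\end{lem}
\begin{proof}
On a compact set $B$, property (A) restricts the supremum to $t\in[0,t_B]$. As $\bar f$ is locally Lipschitz, the maps $\Phi_t$ with $t\in[0,t_B]$ have a common Lipschitz constant on $B$. So $V$ is finite and Lipschitz on $B$. It vanishes near $\cS$ by (S). The two inequalities follow by keeping only $t=0$, and only $t\ge h$, in (\ref{eq:V}).
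\end{proof}

\begin{prop}\label{prop:main}
For all $\nu,R>0$ there are $M,\omega^*>0$ with the following property. If $\omega>\omega^*$, $t_0\in\R$, $|x_0|_\cS\le R$ and $|z_0|\le R$, then the solution of (\ref{eq:sys}) exists for all $t\ge t_0$ and satisfies:
\begin{align}
|x(t)|_\cS&\le\nu+V(x_0)\,e^{-(t-t_0)}+M/\sqrt\omega\label{eq:estx}\\
|z(t)|&\le|z_0|\,e^{-\lambda\omega(t-t_0)}+M/\sqrt\omega\label{eq:estz}
\end{align}
\end{prop}
\begin{proof}
Let $c=\max\{V(a):|a|_\cS\le R\}$. By Lemma \ref{lem:V}, the solution starts in the interior of the compact set:
\begin{equation*}
K=\{(x,z):\ |x|_\cS\le\nu+c+1,\ |z|\le R+1\}
\end{equation*}
It suffices to prove (\ref{eq:estx})--(\ref{eq:estz}) for as long as the solution stays in $K$. Indeed, once $M/\sqrt\omega<1$, these bounds prevent it from reaching the boundary of $K$, so it stays in $K$ and exists for all time.

Put $\eps=1/\sqrt\omega$. Below, $\eps$ is small, and both the threshold for $\eps$ and the constants in $O(\cdot)$ depend only on the system, $\cS$, $\nu$ and $R$. Regard the solution as a function of $\tau=\omega t$, with a prime for $d/d\tau$. In $K$ it satisfies:
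\begin{equation}\label{eq:fast}
\begin{aligned}
x'&=\eps F_1(x,z,\tau)+\eps^2F_2(x,z,\tau)+O(\eps^3)\\
z'&=Az+\eps H(x,z,\tau)+O(\eps^2)
\end{aligned}
\end{equation}
where $F_i$ and $H$ are $f_i$ and $g_1-(\partial_x\varphi_0)f_1$ evaluated at $y=\varphi_0(x)+z$. At $z=0$ we have $F_1=\tilde f_1$ and $H=b_1$.

Since $z'=Az+O(\eps)$, variation of constants gives, for $\tau\ge\sigma\ge\omega t_0$:
\begin{equation}\label{eq:crude}
|z(\tau)|\le e^{-\lambda(\tau-\sigma)}|z(\sigma)|+O(\eps)
\end{equation}
This proves (\ref{eq:estz}). To prove (\ref{eq:estx}), let $w=z-\eps\varphi_1(x,\tau)$, and let $h=\eps^2T$ be the length of one period in the time $t$.

\begin{lem}\label{lem:step}
Suppose the solution lies in $K$ on $[\sigma,\sigma+T]$, and put $a=x(\sigma)$ and $r=|w(\sigma)|$. Then:
\begin{align}
w(\sigma+T)&=e^{TA}w(\sigma)+O(\eps r+\eps^2)\label{eq:stepw}\\
x(\sigma+T)&=\Phi_h(a)+O(\eps r+\eps^3)\label{eq:stepx}
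\end{align}
\end{lem}
\begin{proof}
Let $\tau\in[\sigma,\sigma+T]$. In this proof, $\tilde f_i$, $\partial_x\tilde f_1$, $b_1$ and $\varphi_1$ are evaluated at $(a,\tau)$, and $u$ is as in (\ref{eq:fbar}).

By (\ref{eq:fast}) and (\ref{eq:crude}), $x=a+O(\eps)$ and $z=O(r+\eps)$. Replace $(x,z)$ by $(a,0)$ in the Lipschitz maps $F_1$ and $H$, and use (\ref{eq:phi1}):
\begin{align*}
x'&=\eps\tilde f_1+O(\eps r+\eps^2)\\
(z-\eps\varphi_1)'&=A(z-\eps\varphi_1)+O(\eps r+\eps^2)
\end{align*}
Integration from $\sigma$ gives:
\begin{align*}
x&=a+\eps u+O(\eps r+\eps^2)\\
z-\eps\varphi_1&=e^{(\tau-\sigma)A}w(\sigma)+O(\eps r+\eps^2)
\end{align*}
The last left side differs from $w$ by $O(\eps^2)$, because $\varphi_1$ is Lipschitz in $x$. This proves (\ref{eq:stepw}).

The same two formulas show that $(x,z)$ is within $O(r+\eps^2)$ of $(a+\eps u,\eps\varphi_1)$. Move to that point by Lipschitz continuity, and then apply Taylor's formula at $(a,0)$:
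\begin{align*}
F_1(x,z,\tau)={}&\tilde f_1+\eps(\partial_x\tilde f_1)u+\eps\,\partial_zF_1(a,0,\tau)\varphi_1\\
&+O(r+\eps^2)\\
F_2(x,z,\tau)={}&F_2(a,0,\tau)+O(r+\eps)
\end{align*}
By (\ref{eq:fast}) and the definition of $\tilde f_2$:
\begin{equation*}
x'=\eps\tilde f_1+\eps^2\big(\tilde f_2+(\partial_x\tilde f_1)u\big)+O(\eps r+\eps^3)
\end{equation*}
Over the period, the first term integrates to zero, and the second to $h\bar f(a)$ by (\ref{eq:fbar}). Since $\Phi_h(a)=a+h\bar f(a)+O(h^2)$, this proves (\ref{eq:stepx}).
\end{proof}

Let $x_k$ and $r_k$ be the values of $x$ and $|w|$ at $\tau=\omega t_0+kT$, and let $\theta=(1+e^{-\lambda T})/2<1$. For small $\eps$, (\ref{eq:stepw}) gives $r_{k+1}\le\theta r_k+O(\eps^2)$. As $r_0=O(1)$, we get $r_k=O(\theta^k+\eps^2)$, and (\ref{eq:stepx}) becomes:
\begin{equation}\label{eq:euler}
x_{k+1}=\Phi_h(x_k)+O(\eps\theta^k+\eps^3)
\end{equation}
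The points $x_{k+1}$ and $\Phi_h(x_k)$ lie in a fixed bounded set, so Lemma \ref{lem:V} yields:
\begin{equation*}
V(x_{k+1})\le e^{-h}V(x_k)+O(\eps\theta^k+\eps^3)
\end{equation*}
Iterating this inequality:
\begin{equation*}
V(x_k)\le e^{-kh}V(x_0)+O\Big(\frac{\eps}{1-\theta}+\frac{\eps^3}{1-e^{-h}}\Big)
\end{equation*}
The error is $O(\eps)$ because $h=\eps^2T$. Given $t$, take $k=\lfloor(t-t_0)/h\rfloor$. The slow state at time $t$ is $x_k+O(\eps)$, and $e^{-kh}\le e^{-(t-t_0)}+h$. Thus (\ref{eq:estx}) follows from $|x_k|_\cS\le\nu+V(x_k)$.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}:}
For each part of Definition \ref{def:stab}, apply Proposition \ref{prop:main} with $R=\max\{\delta_x,\delta_z\}$ and the value of $\nu$ given below. Enlarge $\omega^*$ so that $M/\sqrt{\omega^*}<\nu$, and recall that $V(x_0)\le c$, where $c$ depends only on $\nu$ and $R$.
\begin{enumerate}
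\item Take $\nu=\min\{\epsilon_x,\epsilon_z\}/3$ and $\delta_z=\nu$. By Lemma \ref{lem:V}, choose $\delta_x$ so that $V(x_0)=0$ when $|x_0|_\cS<\delta_x$. The right sides of (\ref{eq:estx})--(\ref{eq:estz}) are then less than $2\nu$.
\item Take the same $\nu$, and choose $T_f$ with $ce^{-T_f}\le\nu$ and $Re^{-\lambda T_f}\le\nu$. Then $|x(t)|_\cS<3\nu$ for $t\ge t_0+T_f$, and $|z(t)|<2\nu$ for $t\ge t_0+T_f/\omega$.
\item Take $\nu=1$, $\epsilon_x=c+2$ and $\epsilon_z=R+1$.\hfill$\blacksquare$
\end{enumerate}

\medskip
The next statement is not needed for the theorem. Together with (\ref{eq:estz}), it contains \cite[Proposition B.1]{aet}.

\begin{cor}\label{cor:approx}
Under the hypotheses of Theorem \ref{thm:main}, fix $R,t_f>0$. As $\omega\to\infty$, we have $x(t)=\Phi_{t-t_0}(x_0)+O(\omega^{-1/2})$, uniformly for $t_0\in\R$, $t\in[t_0,t_0+t_f]$, $|x_0|_\cS\le R$ and $|z_0|\le R$.
\end{cor}
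\begin{proof}
Take $\nu=1$ above and use the usual telescoping sum for one-step schemes:
\begin{multline*}
x_k-\Phi_{kh}(x_0)\\
=\sum_{j=1}^{k}\big(\Phi_{(k-j)h}(x_j)-\Phi_{(k-j)h}(\Phi_h(x_{j-1}))\big)
\end{multline*}
The maps $\Phi_s$ with $s\in[0,t_f]$ have a common Lipschitz constant on each bounded set. By (\ref{eq:euler}), the sum is therefore $O(\eps+k\eps^3)=O(\eps)$ for $kh\le t_f$, with constants that now also depend on $t_f$. Between samples, both trajectories move by $O(\eps)$.
\end{proof}

\end{document}
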